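\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\supp}{\mathrm{supp}}

\title{A Simple Proof of Efficient Support Recovery\\ for Mixtures of Sparse Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of sparse linear classifiers, a query vector is answered by the sign of its inner product with one of $l$ hidden $k$-sparse vectors in $\mathbb{R}^n$, drawn at random. Li and Mazumdar recently gave two-stage, multi-stage and non-adaptive schemes that find all $l$ supports with decoding time polynomial in $k$, $l$ and $\log n$. Their proofs rest on two one-bit compressed sensing schemes, a low-round clustering algorithm, and generalized disjunct matrices.

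We prove all three of their theorems by hashing and majority votes, using no outside result except Hoeffding's inequality. The shorter argument also gives more. Three stages replace $\lceil\log\log(kl)\rceil+3$, every decoder runs in time linear in the number of measurements, and a randomized non-adaptive scheme needs $k^2l^4$ measurements in place of $k^3l^5$, up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear classifier labels each point by the side of a hyperplane on which it falls. When the normal vector has few nonzero entries, finding it from such labels is one-bit compressed sensing (1bCS)~\cite{BB08}. In a mixture of linear classifiers (MLC)~\cite{SIM14} there are several hyperplanes, and the learner is not told which one produced a given label. Gandikota, Mazumdar and Pal~\cite{GMP20,GMP21} showed how to identify the supports of sparse mixtures from chosen queries. Li and Mazumdar~\cite{LM26} then lowered the number of queries and made the decoding time sublinear in the dimension.

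This paper gives a short, self-contained proof of the three main theorems of~\cite{LM26}. That work finds the union of the supports exactly, and then clusters all coordinates that belong to a single support. We show that neither step is needed.

\subsection{Formal problem: Recovering the supports of a sparse mixture}

Write $[n]:=\{1,\dots,n\}$, let $v(j)$ be the $j$-th entry of a vector $v$, and let $\supp(v):=\{j:v(j)\neq0\}$. The unknown is a set $B=\{\beta_1,\dots,\beta_l\}\subset\mathbb{R}^n$ of \emph{candidate vectors}, each with at most $k$ nonzero entries. A \emph{measurement} submits some $v\in\mathbb{R}^n$ to an oracle $\mathcal{O}$. The oracle draws a fresh uniform $i\in[l]$, and answers $-1$ if $\langle v,\beta_i\rangle<0$ and $+1$ otherwise. Measurements are made in \emph{stages}, each of which may depend on the answers from earlier stages only. A scheme with one stage is \emph{non-adaptive}.

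\begin{problem}[\cite{GMP20,LM26}]\label{prob}
Using measurements, list the sets $\supp(\beta_1),\dots,\supp(\beta_l)$ in any order.
\end{problem}

A coordinate is a \emph{singleton} of $\beta_i$ if it lies in $\supp(\beta_i)$ and in no other support.

\begin{assumption}[\cite{GMP20,LM26}]\label{ass}
Every candidate vector has a singleton.
\end{assumption}

Decoding time is measured on a word RAM. As in~\cite{LM26}, the first-stage design is prepared beforehand and the decoder may look up its entries. A scheme is \emph{universal} if it uses no randomness of its own, so that one design serves every $B$ and only the oracle's draws can cause a failure.

\subsection{Contributions and techniques}

Let $\Lambda:=\log(kl\lambda\log n)$. Under Assumption~\ref{ass}, each of the following schemes solves Problem~\ref{prob} with probability at least $1-2/\lambda$, using $m$ measurements and decoding time $O(m)$.

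The first is a universal \emph{two-stage scheme} (Section~\ref{sec:two}, Theorem~\ref{thm:two}) with
\[
m=O\bigl(k^2l^4\log^2(n)\,\Lambda\bigr).
\]
It hashes the coordinates into buckets and lets each bucket vote for one coordinate. Every support coordinate receives many votes, and by counting, only $O(kl)$ coordinates can do so. The second stage measures all pairs from this short list. False positives on the list are harmless, so we need not know how a bucket with colliding or cancelling entries votes.

The second is a randomized \emph{three-stage scheme} (Section~\ref{sec:three}, Theorem~\ref{thm:three}) with
\[
m=O\bigl(kl^3\,(l+\log(kl\lambda)\log n)\,\Lambda\bigr).
\]
It finds one singleton of each candidate vector in a single stage, by measuring signed prefixes of the list. Only pairs containing one of these $l$ singletons are then measured.

The third is a universal \emph{non-adaptive scheme} (Section~\ref{sec:one}, Theorem~\ref{thm:one}) with
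\[
m=O\bigl(k^2l^4\,(kl+\log n)\log(n)\,\Lambda\bigr).
\]
It is the two-stage scheme with pairs of buckets standing in for pairs of coordinates. Drawing the hash functions at random saves a factor $kl$, up to logarithms.

\paragraph{Comparison with the MLC schemes in~\cite{LM26}.}
The theorems of~\cite{LM26} give the following bounds.
\begin{center}
\small
\begin{tabular}{lllll}
\toprule
Theorem & Stages & Measurements $m$ & Decoding & Imported tools\\
\midrule
2.1 & $2$ & $O(k^2l^4\log^2(n)\Lambda)$ & $O(km)$ & EDOCS-AE\\
3.1 & $\lceil\log\log(kl)\rceil+3$ & $O(kl^4\log(kl\lambda)\log(n)\Lambda)$ & $O(m)$ & EDOCS-EE, clustering\\
4.2 & $1$ & $O(k^3l^5\log^2(n)\Lambda)$ & $O(klm)$ & EDOCS-AE, disjunct matrices\\
\bottomrule
\end{tabular}
\end{center}
The first and last schemes are universal and fail with probability at most $2/\lambda$. The middle one assumes $k=O(n^\alpha)$ with $\alpha<1$, and its failure bound has two further terms that do not shrink with $\lambda$. Our three theorems therefore imply the three rows, including universality.

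None of the imported tools is used here. EDOCS-AE and EDOCS-EE are 1bCS schemes from~\cite{LM25}, built on list union-free families and on fast binary splitting respectively; the vote replaces both. Prefixes replace the clustering algorithm of~\cite{BMS25}. The buckets used for voting also do the job of the $(d,r;z]$-disjunct matrices of~\cite{CFH08}.

The individual devices are known. Estimating counts by repetition (Lemma~\ref{lem:count}) and reading supports from pairs are due to~\cite{GMP20}. The one-sided pair test (Lemma~\ref{lem:pair}), applied to one singleton per vector, is the last step of the decoders in~\cite{LM26}. Hashing with bit tests and majority estimates comes from data streams~\cite{CCF02,CM03}; bit tests also underlie SAFFRON~\cite{LCPR19} and EDOCS-AE. Keeping the positions that are named in most trials is a step of Chaining Pursuit~\cite{GSTV06}, and supersets of the support are used for 1bCS in~\cite{Nak16}. The prefix step adapts the standard one-round computation of a matroid basis from rank queries; see~\cite{KUW88} and~\cite[Lemma~4]{CL24}. Our contribution is to combine these devices so that neither false positives nor cancellation has to be repaired. We prove every one of them in the form used.

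\paragraph{Useful Notations.}
Put $K:=kl$ and $U:=\bigcup_i\supp(\beta_i)$, so that $|U|\le K$. We assume $n\ge2$ and $\lambda\ge2$; for smaller $\lambda$ the theorems of~\cite{LM26} assert nothing. The base of $\log$ is $2$, the $j$-th unit vector is $e_j$, and $\circ$ is the entrywise product. Define the \emph{counts}
\[
\nu(v):=|\{i:\langle v,\beta_i\rangle<0\}|,
\qquad
z(v):=\nu(v)+\nu(-v)=|\{i:\langle v,\beta_i\rangle\neq0\}|.
\]
Write $v\equiv w$ if $v$ and $w$ agree on $U$. Such vectors have the same counts, and the relation is preserved by sums, scalar multiples and entrywise products.

Hoeffding's inequality~\cite{Hoe63} states that if $X$ is the average of $N$ independent $\{0,1\}$-valued variables and $\gamma>0$, then each of the events $X\ge\mathbb{E}X+\gamma$ and $X\le\mathbb{E}X-\gamma$ has probability at most $e^{-2N\gamma^2}$. All proofs are in Section~\ref{sec:app}.

\section{MLC: Two-stage scheme}\label{sec:two}

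We describe every scheme as if it could request exact values of $\nu$. Requesting $z(v)$ means requesting both $\nu(v)$ and $\nu(-v)$. The first lemma justifies this, and it is the only place where the randomness of the oracle appears.

\begin{lemma}\label{lem:count}
A scheme that makes at most $q$ requests for values of $\nu$ can be run on $\mathcal{O}$, in the same number of stages, with at most $m=q\lceil2l^2\ln(2q\lambda)\rceil$ measurements and $O(m)$ extra time. With probability at least $1-1/\lambda$, all the values it receives are exact.
\end{lemma}

In our schemes $q$ is bounded by a polynomial in $K\lambda\log n$, whatever values are received. Hence
\begin{equation}\label{eq:m}
m=O(l^2q\Lambda).
\end{equation}

The first stage uses hash functions $h_1,\dots,h_t:[n]\to[8K]$. For $r\in[t]$ and $b\in[8K]$, the \emph{bucket} $a_{r,b}\in\{0,1\}^n$ is the indicator vector of $h_r^{-1}(b)$. Let $e_j^r:=a_{r,h_r(j)}$ be the bucket of $h_r$ that contains $j$.

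\begin{definition}
A coordinate $j\in[n]$ is \emph{good} if $e_j^r\equiv e_j$ for more than $3t/4$ of the indices $r\in[t]$.
\end{definition}

\begin{lemma}\label{lem:hash}
(a) Fix $B$ and $j\in[n]$. If $h_1,\dots,h_t$ are independent uniformly random functions, then $j$ is good with probability at least $1-e^{-t/32}$.

(b) For $t=\lceil32(K+2)\ln n\rceil$, some fixed choice of $h_1,\dots,h_t$ makes every $j\in[n]$ good for every $B$.
\end{lemma}

Write the elements of $[n]$ with $d:=\lfloor\log n\rfloor+1$ binary digits, and let $w_c\in\{0,1\}^n$ have the $c$-th digit of $j$ as its $j$-th entry. The \emph{voting requests} are $z(a_{r,b}\circ w_c)$ for all $r\in[t]$, $b\in[8K]$ and $c\in[d]$. The bucket $a_{r,b}$ \emph{votes} for the integer whose $c$-th digit is $1$ exactly when $z(a_{r,b}\circ w_c)>0$. Define the list
\[
L:=\{j\in[n]: j\text{ receives more than }t/2\text{ votes}\}.
\]

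\begin{lemma}\label{lem:list}
The list $L$ is computed with $O(Kt\log n)$ requests and time, and it always has at most $16K$ elements. If every coordinate in $U$ is good, then $U\subseteq L$.
\end{lemma}

The second stage reads off a whole support from any one of its singletons.

\begin{lemma}\label{lem:pair}
A coordinate $s$ is a singleton if and only if $z(e_s)=1$. If $s$ is a singleton of $\beta_i$ and $U\subseteq L$, then $\supp(\beta_i)$ equals
\[
T_s:=\{j\in L: z(e_s+e_j)\le z(e_j)\}.
\]
\end{lemma}

\begin{theorem}\label{thm:two}
Algorithm~\ref{alg:two} is a universal two-stage scheme. For every set $B$ of $l$ $k$-sparse vectors in $\mathbb{R}^n$ satisfying Assumption~\ref{ass}, it finds all the supports with probability at least $1-1/\lambda$, using
\[
m=O\bigl(k^2l^4\log^2(n)\log(kl\lambda\log n)\bigr)
\]
measurements and decoding time $O(m)$.
\end{theorem}

\begin{algorithm}[H]
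\caption{Two-stage scheme}\label{alg:two}
\begin{algorithmic}[1]
\Require The hash functions of Lemma~\ref{lem:hash}(b).
\State \emph{Stage 1.} Make the voting requests and compute $L$.
\State \emph{Stage 2.} Request $z(e_j)$ and $z(e_s+e_j)$ for all $s,j\in L$.
\State For each $s\in L$ in turn: if $z(e_s)=1$ and $s$ lies in no set output so far, output $T_s$.
\end{algorithmic}
\end{algorithm}

\section{MLC: Three-stage probabilistic scheme}\label{sec:three}

Both stages of Algorithm~\ref{alg:two} are quadratic in $k$. The first becomes nearly linear with random hash functions. The second becomes linear once we know one singleton of each candidate vector, since $s$ then takes only $l$ values.

To find these singletons, we give each singleton the sign opposite to its nonzero entry and add up the signed unit vectors one at a time. The inner product with $\beta_i$ is zero until the first singleton of $\beta_i$ is added, and negative from then on. The signs can be learned in the first stage. Call a vector $v$ \emph{pure} if $\nu(v)=1$ and $\nu(-v)=0$, and for $j\in L$ set
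\begin{equation}\label{eq:sigma}
\sigma_j:=
\begin{cases}
+1&\text{if $e_j^r$ is pure for more than $t/2$ indices $r$},\\
-1&\text{if $-e_j^r$ is pure for more than $t/2$ indices $r$},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The first two cases exclude each other, because $v$ and $-v$ cannot both be pure.

\begin{example}
Let $L=[6]$ and
\[
\beta_1=[1;-1;0;0;2;0],\quad \beta_2=[0;0;3;0;1;0],\quad \beta_3=[0;0;0;0;-1;-2].
\]
The signs are $(-1,+1,-1,*,0,+1)$, where the sign of the false positive $4$ does not matter. On the six prefix sums of the vectors $\sigma_je_j$, the count $\nu$ takes the values $1,1,2,2,2,3$. It rises at coordinates $1$, $3$ and $6$, which are singletons of $\beta_1$, $\beta_2$ and $\beta_3$.
\end{example}

\begin{theorem}\label{thm:three}
Algorithm~\ref{alg:three} has three stages. For every set $B$ of $l$ $k$-sparse vectors in $\mathbb{R}^n$ satisfying Assumption~\ref{ass}, it finds all the supports with probability at least $1-2/\lambda$, using
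\[
m=O\bigl(kl^3\,(l+\log(kl\lambda)\log n)\log(kl\lambda\log n)\bigr)
\]
measurements and decoding time $O(m)$.
\end{theorem}

\begin{algorithm}[H]
\caption{Three-stage scheme}\label{alg:three}
\begin{algorithmic}[1]
\Require $t=\lceil32\ln(K\lambda)\rceil$ independent uniformly random hash functions.
\State \emph{Stage 1.} Make the voting requests and request every $z(a_{r,b})$. Compute $L=\{j_1<\dots<j_{|L|}\}$ and the signs~\eqref{eq:sigma}.
\State \emph{Stage 2.} Put $p_0:=0$ and $p_u:=p_{u-1}+\sigma_{j_u}e_{j_u}$. Request $\nu(p_u)$ for $u=1,\dots,|L|$.
\State Let $S:=\{j_u:\nu(p_u)>\nu(p_{u-1})\}$, where $\nu(p_0)=0$. Abort if $|S|\neq l$.
\State \emph{Stage 3.} Request $z(e_j)$ and $z(e_s+e_j)$ for all $s\in S$ and $j\in L$. Output $T_s$ for each $s\in S$.
\end{algorithmic}
\end{algorithm}

\section{MLC: Non-adaptive scheme}\label{sec:one}

Algorithm~\ref{alg:two} needs its second stage only because $L$ is unknown at the start. The buckets, however, are known at the start, and $e_s^r+e_j^r\equiv e_s+e_j$ for most $r$. So we measure all pairs of buckets of each hash function and take majorities.

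\begin{algorithm}[H]
\caption{Non-adaptive scheme}\label{alg:one}
\begin{algorithmic}[1]
\Require Hash functions $h_1,\dots,h_t$.
\State Make the voting requests, and request $z(a_{r,b})$ and $z(a_{r,b}+a_{r,b'})$ for all $r\in[t]$ and $b,b'\in[8K]$.
\State Compute $L$. For all $s,j\in L$, take the most frequent value of $z(e_j^r)$ over $r\in[t]$ as $z(e_j)$, and the most frequent value of $z(e_s^r+e_j^r)$ as $z(e_s+e_j)$.
\State Run line 3 of Algorithm~\ref{alg:two} on these values.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Algorithm~\ref{alg:one} is non-adaptive. For every set $B$ of $l$ $k$-sparse vectors in $\mathbb{R}^n$ satisfying Assumption~\ref{ass}, it finds all the supports with $m$ measurements and decoding time $O(m)$, as follows.
\begin{enumerate}
\item[(a)] With the hash functions of Lemma~\ref{lem:hash}(b), it is universal, it succeeds with probability at least $1-1/\lambda$, and
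\[
m=O\bigl(k^2l^4\,(kl+\log n)\log(n)\log(kl\lambda\log n)\bigr).
\]
\item[(b)] With $t=\lceil32\ln(n\lambda)\rceil$ independent uniformly random hash functions, it succeeds with probability at least $1-2/\lambda$, and
\[
m=O\bigl(kl^3\,(kl+\log n)\log(n\lambda)\log(kl\lambda\log n)\bigr).
\]
\end{enumerate}
\end{theorem}

\section{Future work}

We have proved no lower bounds. In particular, we leave open whether a non-adaptive scheme must be quadratic in $k$, and whether the factor $l^2$ paid for exact counts can be avoided. The hash functions of Lemma~\ref{lem:hash}(b) come from the probabilistic method, and an equally short explicit construction would be welcome.

\section{Appendices}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
To obtain $\nu(v)$, measure $v$ exactly $R:=\lceil2l^2\ln(2q\lambda)\rceil$ times in the current stage. Let $X$ be the fraction of answers equal to $-1$, and round $lX$ to the nearest integer. Conditionally on the design and the earlier stages, these answers are independent and $\mathbb{E}X=\nu(v)/l$. A wrong value requires $|X-\mathbb{E}X|\ge1/(2l)$, which by Hoeffding's inequality has probability at most $2e^{-R/(2l^2)}\le1/(q\lambda)$. Take a union bound over the requests.
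\end{proof}

\subsection{Proof of Lemma~\ref{lem:hash}}
\begin{proof}
(a) We have $e_j^r\not\equiv e_j$ only if $h_r(u)=h_r(j)$ for some $u\in U\setminus\{j\}$. This has probability at most $K/(8K)=1/8$, independently for each $r$. By Hoeffding's inequality with $\gamma=1/8$, it happens for at least $t/4$ indices with probability at most $e^{-t/32}$.

(b) Whether $j$ is good depends on $B$ only through $U$. There are at most $n^{K+1}$ pairs $(U,j)$ with $1\le|U|\le K$, and $n^{K+1}e^{-t/32}\le1/n<1$. So some choice of the functions works for all pairs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}
\begin{proof}
There are $8Kt$ votes in total, so $|L|\le8Kt/(t/2)=16K$. Each vote has $d=O(\log n)$ digits and uses $2d$ requests, and radix sort tallies the votes in time $O(Ktd)$.

Let $j\in U$, so that $z(e_j)>0$. If $e_j^r\equiv e_j$, then $e_j^r\circ w_c\equiv w_c(j)\,e_j$, and hence $z(e_j^r\circ w_c)>0$ exactly when $w_c(j)=1$. The bucket $e_j^r$ therefore votes for $j$. A good $j\in U$ thus receives more than $3t/4$ votes.
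\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}
\begin{proof}
The count $z(e_s)$ is the number of supports containing $s$, which gives the first claim. Let $s$ be a singleton of $\beta_i$. Passing from $e_j$ to $e_s+e_j$ changes only the inner product with $\beta_i$, from $\beta_i(j)$ to $\beta_i(s)+\beta_i(j)$. If $\beta_i(j)=0$, this product becomes nonzero and $z$ rises by one. If $\beta_i(j)\neq0$, it was already nonzero and $z$ cannot rise. Hence $T_s=L\cap\supp(\beta_i)=\supp(\beta_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
\emph{Correctness.}
By Lemma~\ref{lem:count}, all counts are exact with probability at least $1-1/\lambda$. In that case $U\subseteq L$ by Lemmas~\ref{lem:hash}(b) and~\ref{lem:list}. By Assumption~\ref{ass} and Lemma~\ref{lem:pair}, line 3 outputs $\supp(\beta_i)$ when it meets the first singleton of $\beta_i$, and it outputs nothing at any other time.

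\emph{Number of measurements and decoding complexity.}
Since $t=O(K\log n)$, the first stage takes $O(K^2\log^2n)$ requests and time. The rest takes $O(|L|^2)=O(K^2)$ of each. Apply Lemma~\ref{lem:count} and~\eqref{eq:m} with $q=O(K^2\log^2n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}
\begin{proof}
\emph{Correctness.}
By Lemma~\ref{lem:hash}(a), all coordinates in $U$ are good except with probability $Ke^{-t/32}\le1/\lambda$. By Lemma~\ref{lem:count}, all counts are exact except with probability $1/\lambda$. Assume both. Then $U\subseteq L$ by Lemma~\ref{lem:list}. We claim that for all $i\in[l]$ and $j\in L$,
\begin{equation}\label{eq:neg}
\sigma_j\beta_i(j)<0\ \text{ if $j$ is a singleton of $\beta_i$},
\qquad
\sigma_j\beta_i(j)=0\ \text{ otherwise}.
\end{equation}
If $j\notin U$, then $\beta_i(j)=0$ and the claim holds whatever $\sigma_j$ is. If $j\in U$, then $j$ is good, so for $\sigma\in\{+1,-1\}$ we have $\sigma_j=\sigma$ exactly when $\sigma e_j$ is pure. This means that $j$ is a singleton whose nonzero entry has sign $-\sigma$, and~\eqref{eq:neg} follows.

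By~\eqref{eq:neg}, $\langle p_u,\beta_i\rangle<0$ exactly when $\{j_1,\dots,j_u\}$ contains a singleton of $\beta_i$. So $\nu(p_u)>\nu(p_{u-1})$ exactly when $j_u$ is the first singleton of some candidate vector. By Assumption~\ref{ass}, $S$ consists of one singleton of each candidate vector, and Lemma~\ref{lem:pair} shows that the output is correct.

\emph{Number of measurements and decoding complexity.}
The three stages take $O(Kt\log n)$, $O(K)$ and $O(Kl)$ requests. The same bounds hold for time: the signs cost $O(t|L|)$, and each $p_u$ is specified by one change to $p_{u-1}$. Apply Lemma~\ref{lem:count} and~\eqref{eq:m} with $q=O(K\log(K\lambda)\log n+Kl)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
\emph{Correctness.}
By Lemma~\ref{lem:hash}, every $j\in[n]$ is good: always in case (a), and except with probability $ne^{-t/32}\le1/\lambda$ in case (b). By Lemma~\ref{lem:count}, all counts are exact except with probability $1/\lambda$. Assume both, so that $U\subseteq L$ by Lemma~\ref{lem:list}. For $s,j\in L$, each of the relations $e_s^r\equiv e_s$ and $e_j^r\equiv e_j$ fails for fewer than $t/4$ indices $r$. Hence more than $t/2$ indices satisfy both
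\[
z(e_j^r)=z(e_j)
\qquad\text{and}\qquad
z(e_s^r+e_j^r)=z(e_s+e_j).
\]
Line 2 therefore computes the true values, and the output is correct as in Theorem~\ref{thm:two}.

\emph{Number of measurements and decoding complexity.}
There are $q=O(Kt\log n+K^2t)$ requests. Line 2 finds $O(K^2)$ most frequent values, each among $t$ integers in $\{0,\dots,2l\}$, and so each in time $O(t+l)$. The total time is $O(lq)$, which is within $O(m)$. Apply Lemma~\ref{lem:count} and~\eqref{eq:m}, with $t=O(K\log n)$ in case (a) and $t=O(\log(n\lambda))$ in case (b).
\end{proof}

\end{document}
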